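# A Threshold of Two Atoms per Observation for Ambiguity Balls in Integral Probability Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wozabal reduced optimization over a Kantorovich ball around an $n$-point measure to measures with $n+3$ atoms. Such a ball generally needs a radius of order at least $n^{-1/d}$ to contain the true distribution. This paper determines how many atoms a different metric must allow in order to do better. We consider all integral probability metrics that metrize weak convergence on $[0,1]^d$. Suppose that, for some $\kappa<2$ and all large $n$, the extreme points of every ball around every $n$-point measure have at most $\kappa n$ atoms. We show that some distribution then stays at distance at least $cn^{-1/d}$ from all its empirical measures. For $d\ge 3$ the constant $2$ is sharp: a metric with $2n$ atoms nearly doubles the exponent, and one with $(d+1)n$ atoms attains the rate $n^{-1/2}$.

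**Keywords:** distributionally robust optimization; extreme points; Kantorovich metric; curse of dimensionality; superposition of functions

## 1 Introduction

This paper studies the limits of the approach to model uncertainty developed by Wozabal [17]. Let $X=[0,1]^d$, let $\mathcal P(X)$ be the set of probability measures on $X$, and consider the robust program

$$\sup_{z}\ \inf_{Q\in\mathcal B_\epsilon(\hat P)}F(z,Q),\qquad \mathcal B_\epsilon(\hat P)=\{Q\in\mathcal P(X):D(\hat P,Q)\le\epsilon\},\tag{1}$$

where $F$ is linear and continuous in $Q$.

In [17], $D$ is the Kantorovich metric, and the framework rests on two properties. First, if $\hat P$ has $n$ atoms, then the extreme points of the ball have at most $n+3$ atoms, whatever the radius and the dimension. This makes (1) finite dimensional. Second, a ball around the empirical measure $\hat P_n$ of an i.i.d. sample from $P$ can serve as a confidence set for $P$.

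The second property generally requires $\epsilon\ge cn^{-1/d}$. It is therefore natural to look for a metric that keeps the first property and has smaller confidence balls. We call $D$ *admissible* if it is a finite metric that metrizes weak convergence on $\mathcal P(X)$ and has the form

$$D(P,Q)=\sup_{f\in\mathcal F}\Big|\int f\,d(P-Q)\Big|\tag{2}$$

for some class $\mathcal F$ of continuous functions. No smoothness or invariance of $\mathcal F$ is assumed. The size of the reduced problem is measured by

$$N_D(n)=\sup\big\{|Q|:\ Q\in \operatorname{ext}\mathcal B_\epsilon(P),\ |P|\le n,\ \epsilon>0\big\},$$

where $|Q|\le\infty$ is the number of points in the support of $Q$. As in [17, Theorem 3.3], the weights of the centre are arbitrary. We prove the following.

i. If $N_D(n)<2n$ for every $n\ge2$, then $D$ is itself a Kantorovich metric (Theorem 3.1).

ii. If only $\limsup N_D(n)/n<2$, there are a distribution $P$ and a constant $c>0$, both depending on $D$, such that almost surely $D(P,\hat P_n)\ge cn^{-1/d}$ for all $n$ (Theorem 3.2). This is the main result.

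iii. For $1\le k\le d+1$ and $m=\lceil (d+1)/k\rceil$, there is an admissible metric with $N_D(n)\le k(n-1)+2$ whose empirical measures converge at rate $n^{-1/\max(m,2)}$, with an extra logarithm if $m=2$ (Theorem 4.1).

The case $k=2$ of (iii) shows that the thresholds in (i) and (ii) are sharp for $d\ge3$.

Section 2 reviews earlier work. Section 3 proves (i) and (ii), Section 4 constructs the metrics in (iii), and Section 5 discusses what remains open.

## 2 Overview of related literature

Kantorovich ambiguity sets were used in [13] with a fixed support, a restriction that [17] removed. Owhadi and Scovel [12] lowered the bound $n+3$ to $n+2$ and also treated Prokhorov balls. Gao and Kleywegt [4] and Yue, Kuhn and Wiesemann [18] obtained worst-case distributions with $n+1$ atoms, and $n$ atoms do not suffice [7, Example 5]. Chen, Fattahi and Shafiee [1] recently gave a tight count for least favourable distributions over optimal transport balls. Each of these results concerns a prescribed type of distance.

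The rate $n^{-1/d}$ for the Kantorovich metric goes back to Dudley [2]. Metrics of the form (2) are called integral probability metrics [9], and many of them have dimension-free rates. Examples are kernel and neural network metrics [5] and sliced metrics [10]. A different response to the slow rate is to drop the requirement that the ball contain $P$ [3]. Our lower bound does not concern that approach.

Theorem 3.1 uses the classical description of the Kantorovich unit ball as the convex hull of normalized dipoles (see [8]). Section 4 adapts ideas from the superposition theorems of Kolmogorov [6], Ostrand [11] and Sternfeld [15]. In particular, Sternfeld showed that $d+1$ maps with one-dimensional ranges suffice to represent all continuous functions on a $d$-dimensional compactum. We also need bounds on covering numbers, and therefore give a complete construction.

We are not aware of an earlier result that derives a statistical lower bound from the number of atoms alone, with the metric left unspecified.

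## 3 Bounding the radius from below

Fix an admissible metric $D$. Its balls are convex and weakly compact.

**Remark:** The extreme points of a ball have at most $N$ atoms if and only if every continuous loss has a worst-case distribution in the ball with at most $N$ atoms. One direction is Bauer's principle. For the other, the $N$-atomic members form a closed set whose closed convex hull is the ball, and Milman's theorem applies. Thus $N_D$ is the relevant quantity even if only worst-case expectations are of interest.

We scale $D$ so that $D\le1$, replace each $f\in\mathcal F$ by $f-f(0)$, and add the constant $1$ to $\mathcal F$. On the space $M$ of finitely supported signed measures, $\|\mu\|=\sup_{f\in\mathcal F}|\int f\,d\mu|$ is then a norm that induces $D$, and

$$|\mu(X)|\le\|\mu\|\le\sum_x|\mu(\{x\})|.\tag{3}$$

For a continuous pseudometric $\rho$, let $W_\rho(P,Q)$ be the minimum of $\int\rho$ over all couplings of $P$ and $Q$. By the Kantorovich–Rubinstein theorem [16, Chapter 5], it equals the supremum of $\int f\,d(P-Q)$ over all $f$ that are 1-Lipschitz for $\rho$.

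### 3.1 Recovering the Kantorovich metric

For a finite set $Y\subset X$ with at least two points, let $K_Y$ be the set of $\mu\in M$ supported in $Y$ with $\mu(X)=0$ and $\|\mu\|\le1$.

**Lemma 3.1.** *Let $\mu\in\operatorname{ext}K_Y$ have $m$ negative and $p$ positive atoms. Then $m+p\le N_D(m)$. If $\operatorname{supp}\mu\ne Y$, then also $m+p+1\le N_D(m+1)$.*

*Proof.* Let $P$ be uniform on the negative atoms of $\mu$, together with one point of $Y\setminus\operatorname{supp}\mu$ for the second claim. For small $t>0$, the measure $Q=P+t\mu\in\mathcal B_t(P)$ has the stated number of atoms. Suppose $Q$ is the midpoint of $Q',Q''\in\mathcal B_t(P)$. Both are supported in $Y$, so $(Q'-P)/t$ and $(Q''-P)/t$ lie in $K_Y$ and have midpoint $\mu$. Hence $Q'=Q''$, and $Q$ is extreme. □

**Corollary 3.1.** *If $N_D(n)<2n$ for all $n>n_0\ge1$, then the extreme points of every $K_Y$ have at most $s=N_D(n_0)<\infty$ atoms.*

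*Proof.* Since $K_Y$ is symmetric, we may assume $m\le p$. Then $2m\le N_D(m)$, so $m\le n_0$. The claim follows because $N_D$ is nondecreasing. □

**Theorem 3.1.** *Let $D$ be admissible with $N_D(n)<2n$ for every $n\ge2$. Then $D=W_\rho$ for $\rho(x,y)=D(\delta_x,\delta_y)$.*

*Proof.* Let $Y$ have at least four points, and let $\mu\in\operatorname{ext}K_Y$ with $m\le p$. As above, $m=1$. Then $p+1\le N_D(1)\le N_D(2)\le3$, so $\operatorname{supp}\mu\neq Y$. The second part of Lemma 3.1 gives $p+2\le3$.

Thus every extreme point has the form $(\delta_x-\delta_y)/\rho(x,y)$. By convexity, $W_\rho\le D$ for measures on $Y$. The reverse inequality holds because every $f\in\mathcal F$ is 1-Lipschitz for $\rho$. Both metrics are weakly continuous, so they agree on $\mathcal P(X)$. □

### 3.2 Removing splittings

An asymptotic bound on $N_D$ leaves more freedom. For example, adding finitely many terms $|\int f_i\,d(P-Q)|$ to a Kantorovich metric costs only a bounded number of atoms. We remove effects of this kind by passing to a smaller seminorm.

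For $\nu\in M\setminus\{0\}$ and $\xi$ supported in $\operatorname{supp}\nu$, put

$$[\xi]_\nu=\max_{y\in\operatorname{supp}\nu}\left|\frac{\xi(\{y\})}{\nu(\{y\})}\right|.$$

For a seminorm $q$ on $M$, let $\tau_q(\nu)=\min\{q(\xi):[\xi]_\nu=1\}$.

**Definition 3.1 (Splitting).** *Let $n,N\ge1$. The seminorm $q$ splits $(n,N)$ if for every $\eta>0$ there are nonnegative $P,Q\in M$ with $|P|\le n$, $|Q|=N$ and*

$$q(P-Q)<\eta\,\tau_q(Q).$$

In words, $Q$ is close to $P$, and none of its atoms can be spared.

**Lemma 3.2.** *If $\|\cdot\|$ splits $(n,N)$, then $N\le N_D(n)$.*

*Proof.* Take $\eta=1/4$ and write $\tau=\tau_{\|\cdot\|}(Q)$. By (3), $\tau\le Q(X)$ and $|P(X)-Q(X)|<\tau/4$. So $P\ne0$, and rescaling $P$ to the mass of $Q$ changes it by less than $\tau/4$ in norm. After a common normalization, $P$ and $Q$ are probability measures with $\|P-Q\|<\epsilon<\tau/2$ for some $\epsilon$.

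The members of $\mathcal B_\epsilon(P)$ supported in $\operatorname{supp}Q$ form a nonempty compact face. This face contains an extreme point $Q'$ of the ball. Since $\|Q'-Q\|<\tau$, we have $[Q'-Q]_Q<1$, and so $|Q'|=N$. □

**Lemma 3.3.** *Let $q\le\|\cdot\|$ be a seminorm with finite dimensional kernel that splits $(n_1,N_1)$. There is a seminorm $q'\le q$ with finite dimensional kernel such that, whenever $q'$ splits $(n_2,N_2)$, the seminorm $q$ splits $(n_1+n_2,N_1+N_2)$.*

*Proof.* By scaling, choose pairs $(P_i,Q_i)$ of type $(n_1,N_1)$ with $\tau_q(Q_i)=i$ and $q(P_i-Q_i)<1/i$. Let $G_i$ be the $N_1$-dimensional space of measures on $\operatorname{supp}Q_i$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and define

$$q'(\mu)=\lim_{\mathcal U}\operatorname{dist}_q(\mu,G_i).$$

This is a seminorm with $q'\le q$. Below, "most $i$" means all $i$ in a member of $\mathcal U$.

Let $E\subset\ker q'$ be a finite dimensional subspace on which $q$ is a norm. Approximating a basis of $E$ gives, for most $i$, a linear map $T:E\to G_i$ with $q(\mu-T\mu)\le q(\mu)/2$. This map is injective, so $\dim\ker q'\le\dim\ker q+N_1$.

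Now let $(P',Q')$ have type $(n_2,N_2)$, with $\tau_{q'}(Q')=1$ and $q'(P'-Q')<\eta$. The functions $\operatorname{dist}_q(\cdot,G_i)$ are uniformly Lipschitz, so their convergence is uniform on the compact set $\{[\xi']_{Q'}=1\}$. For most $i$, therefore,

$$\operatorname{dist}_q(\xi',G_i)\ge\tfrac12[\xi']_{Q'}\quad\text{for all }\xi'\text{ on }\operatorname{supp}Q',\tag{4}$$

and some $g_i\in G_i$ satisfies $q(P'-Q'-g_i)<\eta$. By (4), the supports of $Q'$ and $Q_i$ are disjoint. Since $q(g_i)$ is bounded, $[g_i]_{Q_i}\le q(g_i)/i\le1/2$ for large $i$. Put

$$P=P'+P_i,\qquad Q=Q'+Q_i+g_i.$$

This pair has the required type, and $q(P-Q)<\eta+1/i$.

Write a measure on $\operatorname{supp}Q$ as $\xi=\xi'+\xi''$, with $\xi'$ on $\operatorname{supp}Q'$ and $\xi''\in G_i$. By (4), $[\xi']_{Q'}\le2q(\xi)$. Together with (3), this gives

$$[\xi'']_{Q_i+g_i}\le\frac2i\,q(\xi'')\le\frac2i\big(1+2Q'(X)\big)q(\xi).$$

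Hence $\tau_q(Q)\ge1/2$ for most $i$. Since $\eta$ is arbitrary, the claim follows. □

**Corollary 3.2.** *If $\limsup N_D(n)/n<\kappa$, there is a seminorm $q\le\|\cdot\|$ with finite dimensional kernel that splits no pair $(n,N)$ with $N\ge\kappa n$.*

*Proof.* Otherwise Lemma 3.3 can be applied indefinitely, starting from $q_0=\|\cdot\|$. This yields seminorms $q_i$ that split pairs $(n_i,N_i)$ with $N_i\ge\kappa n_i$. By backward induction, $q_0$ splits $(\sum_{i\le t}n_i,\sum_{i\le t}N_i)$ for every $t$. Lemma 3.2 then gives $N_D(n)\ge\kappa n$ for infinitely many $n$, a contradiction. □

### 3.3 Comparing with a Kantorovich norm

Assume from now on that $\limsup N_D(n)/n<\kappa<2$, and take $q$ from Corollary 3.2. All elements of $\ker q$ are supported in one finite set. Choose $x_0$ outside that set.

By the Hahn–Banach theorem there is a linear functional $\ell$ on $M$ with $|\ell|\le q$ and $\ell(\delta_{x_0})>0$. The function $u(x)=\ell(\delta_x)$ is continuous, since $|u(x)-u(y)|\le D(\delta_x,\delta_y)$. Let $U\subset X$ be a closed $d$-dimensional cube that avoids the finite set and on which $u>0$. For $x,y\in U$ define

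$$e_x=\delta_x/u(x),\qquad\sigma(x,y)=q(e_x-e_y),\qquad\Lambda=\max_{x\in U}q(e_x).$$

Then $\sigma$ is a continuous metric on $U$, so it induces the usual topology.

We write finitely supported measures on $U$ as $a=\sum a_xe_x$, so that $\ell(a)=\sum a_x$. We call $a$ *balanced* if $\ell(a)=0$. For balanced $a$, let $W(a)$ be the maximum of $\sum a_xg(x)$ over all $g$ that are 1-Lipschitz for $\sigma$. If $a$ is supported in a finite set $S$ with at least two points, and $y\in S$, then

$$q(a)\le W(a),\qquad |a_y|\,\sigma(y,S\setminus\{y\})\le W(a).\tag{5}$$

The first inequality follows from the transport form of $W$, and it is an equality if $a$ has two atoms. For the second, use $g=\pm(\sigma(y,S\setminus\{y\})-\sigma(y,\cdot))_+$.

*Moving the atom at $x$ to $y$* means adding $a_x(e_y-e_x)$, a measure of $W$-norm $|a_x|\sigma(x,y)$. In the next lemma, open sets are nonempty and relatively open in $U$.

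**Lemma 3.4.** *For every $j\ge1$ there is $\gamma_j\in(0,1]$ with the following property. For every finite dimensional subspace $H\subset M$ and every open $O$, there is an open $O'\subset O$ such that*

$$\operatorname{dist}_q(a,H)\ge\gamma_jW(a)$$

*for all balanced $a$ supported on at most $j$ points of $O'$.*

*Proof.* For $j=1$ the only balanced measure is zero. Suppose the statement holds for $j-1$ with $\gamma=\gamma_{j-1}$ and fails for $j$. We construct a splitting that Corollary 3.2 forbids. Throughout, $\eta\le\gamma/2$ is small, and $C,c>0$ depend only on $\gamma,j,\kappa,\Lambda$.

*Step 1: molecules.* Since the statement fails, there are $H$ and $O$ such that every open subset of $O$ carries a balanced $a$ with at most $j$ atoms, $W(a)=1$ and $\operatorname{dist}_q(a,H)<\eta/2$.

The set $\{h\in H:q(h)\le2\}$ is totally bounded for $q$. So each such $a$ lies within $\eta$ of one of finitely many vectors $h$. Classify the measures $a$ by $h$ and by their numbers $m$ and $p$ of negative and positive atoms. After shrinking $O$, one class occurs in every open subset of $O$, since otherwise finitely many shrinkings would eliminate all classes.

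We call the members of this class *molecules*. They satisfy $q(a-h)\le\eta$. After a change of sign, we may assume $m\le p$. By the induction hypothesis, a further shrinking of $O$ ensures

$$\operatorname{dist}_q(b,\mathbb Rh)\ge\gamma W(b)\quad\text{for balanced $b$ on at most $j-1$ points of }O.\tag{6}$$

In particular, every molecule in $O$ has exactly $j$ atoms.

Let $a$ be such a molecule, with support $S$. For $y\in S$ put $\omega=|a_y|\sigma(y,S\setminus\{y\})$. Move the atom at $y$ to its nearest neighbour in $S$ and apply (6). This gives $\gamma(1-\omega)\le\eta+\omega$. Together with (5), we obtain

$$|a_y|\,\sigma(y,S\setminus\{y\})\ge\frac\gamma4,\qquad [b]_a\le\frac4\gamma W(b)\quad\text{for all balanced $b$ on }S.\tag{7}$$

*Step 2: nesting.* Put $O_1=O$. Given $O_i$, choose a molecule $a^i$ with support $S_i\subset O_i$, mark any point $x_i\in S_i$, and put $A_i=1+\sum_y|a^i_y|$. Then choose an open set

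$$O_{i+1}\subset\{x\in O_i\setminus S_i:\ \sigma(x,x_i)<\eta/A_i\}$$

on which the induction hypothesis holds for the space of measures on $S_1\cup\dots\cup S_i$.

We use $L$ molecules, where $L$ is $2$ or $\lceil1/(2-\kappa)\rceil$. Let each $b^i$ be balanced and supported in $S_i$, and let $b^2,\dots,b^L$ have at most $j-1$ atoms each. Then

$$q(b^1)+\sum_{i=2}^LW(b^i)\le C\,q\Big(\sum_{i=1}^Lb^i\Big).\tag{8}$$

Indeed, the choice of $O_L$ gives $\gamma W(b^L)\le q(\sum_{i\le L}b^i)$. Hence $q(\sum_{i<L}b^i)\le(1+1/\gamma)\,q(\sum_{i\le L}b^i)$, and the argument can be repeated.

*Step 3: splittings.* Given $\nu\in M$ and a set $Z$ of negative atoms of $\nu$, let $Q$ be the restriction of $\nu^++\nu^-$ to the complement of $Z$, and let $P=Q-\nu$. Then $P\ge0$, its atoms are the negative atoms of $\nu$, and $q(P-Q)=q(\nu)$. In each of the following cases, $\xi$ denotes an arbitrary measure with $[\xi]_Q=1$.

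*Case 1: $q(h)\ge\sqrt\eta$.* Nest two molecules. Mark a negative atom $x_1$ of $a^1$ and a positive atom $x_2$ of $a^2$. Obtain $\nu$ from $a^1-a^2$ by moving the atom at $x_1$ to $x_2$, and take $Z=\{x_2\}$. The resulting pair has type $(j-1,2j-2)$, and $q(\nu)\le3\eta$.

Write $\xi=\xi^1+\xi^2$ with $\xi^i$ on $S_i\setminus\{x_i\}$. Choose $z\in S_2\setminus\{x_2\}$ and put

$$b^1=\xi^1-\ell(\xi^1)e_{x_1},\qquad b^2=\xi^2-\ell(\xi^2)e_z.$$

We have $b^1+b^2=\xi-\ell(\xi)e_z+\ell(\xi^1)(e_z-e_{x_1})$ and $|\ell(\xi^1)|\le A_1$. So (8) gives

$$q(b^1)+W(b^2)\le C(q(\xi)+\eta).\tag{9}$$

To bound $W(b^1)$, write $b^1=ta^1+b'$, where $b'$ vanishes at $x_1$. Put $R=q(b^1)+|t|\eta$, so that $q(b'+th)\le R$. By (6), $W(b')\le R/\gamma$. Therefore

$$|t|\sqrt\eta\le q(th)\le(1+1/\gamma)R.$$

For small $\eta$ this implies $W(b^1)\le|t|+W(b')\le C\eta^{-1/2}q(b^1)$.

On $\operatorname{supp}Q$, the measures $\xi$ and $b^1+b^2$ differ only at $z$. There the coefficients differ by $|\ell(\xi^2)|\le q(\xi)+A_1$. Since $S_2$ has diameter at most $2\eta/A_1$, (7) gives $|a^2_z|\ge\gamma A_1/(8\eta)$. Using (7) and (9), we find

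$$1\le\max_i\,[b^i]_{a^i}+C\eta(1+q(\xi))\le C\eta^{-1/2}(q(\xi)+\eta).$$

Thus $\tau_q(Q)\ge c\sqrt\eta$ for small $\eta$.

*Case 2: $q(h)<\sqrt\eta$ and $m<p$.* Let $\nu=a$ be a single molecule, so that $q(\nu)\le2\sqrt\eta$. Let $Z$ consist of one negative atom. The type is $(m,j-1)$, and $j-1\ge2m$.

Choose $z\in\operatorname{supp}Q$ and put $b=\xi-\ell(\xi)e_z$. By (6), $\gamma W(b)\le(1+\Lambda)q(\xi)$. By (7), $|a_z|\ge\gamma/(8\Lambda)$. Hence

$$1\le[b]_a+q(\xi)/|a_z|\le Cq(\xi),$$

and $\tau_q(Q)\ge c$.

*Case 3: $q(h)<\sqrt\eta$ and $m=p$.* Every molecule has $q(a)\le2\sqrt\eta<1=W(a)$. It therefore has more than two atoms, so $m\ge2$.

Nest $L=\lceil1/(2-\kappa)\rceil$ molecules, marking a negative atom $x_i$ in each. Choose $x_*\in O_{L+1}$. Obtain $\nu$ from $\sum a^i$ by moving all marked atoms to $x_*$. Then $q(\nu)\le3L\sqrt\eta$. Let $Z$ consist of one unmarked negative atom from each molecule. Finally, add $Ae_{x_*}$ to both $P$ and $Q$, where $A=\sum A_i$. The type is $(n,2n-1)$ with $n=L(m-1)+1$, and $2n-1\ge\kappa n$ by the choice of $L$.

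Write $\xi=\sum\xi^i+te_{x_*}$ with $\xi^i$ on $S_i$, and put $b^i=\xi^i-\ell(\xi^i)e_{x_i}$. Each $b^i$ vanishes on $Z$ and so has at most $j-1$ atoms. Moreover,

$$\sum_ib^i=\xi-\ell(\xi)e_{x_*}+\sum_i\ell(\xi^i)(e_{x_*}-e_{x_i}),$$

which gives $q(\sum b^i)\le(1+\Lambda)q(\xi)+L\eta$. By (6), (7) and (8),

$$\theta:=\max_i\,[b^i]_{a^i}\le C(q(\xi)+\eta).$$

Also $|t|\le|\ell(\xi)|+\sum|\ell(\xi^i)|\le q(\xi)+\theta A$. Therefore $1\le\max(\theta,|t|/A)\le C(q(\xi)+\eta)$, and $\tau_q(Q)\ge c$ for small $\eta$.

In all three cases $q(P-Q)\le C\sqrt\eta\,\tau_q(Q)$ with $\tau_q(Q)>0$. The type $(n,N)$ satisfies $N\ge\kappa n$ and belongs to a finite set independent of $\eta$. One type therefore recurs as $\eta\to0$, and $q$ splits it. This contradicts the choice of $q$. □

### 3.4 Obtaining the rate

Lemma 3.4 compares the two norms on measures with few atoms. Corollary 3.1 extends the comparison to all measures.

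**Theorem 3.2.** *Let $D$ be admissible on $[0,1]^d$ with $\limsup N_D(n)/n<2$. There are a $d$-dimensional cube $V\subset X$, a metric $\sigma$ inducing its topology, a continuous function $u>0$ on $V$, and constants $c_0,c>0$ such that:*

1. *For all $P,Q\in\mathcal P(V)$ and all $g:V\to[-1,1]$ that are 1-Lipschitz for $\sigma$,*
$$D(P,Q)\ge c_0\int ug\,d(P-Q).$$
2. *There is $P\in\mathcal P(V)$ with $D(P,Q)\ge cn^{-1/d}$ for every $n$ and every $Q\in\mathcal P(V)$ with at most $n$ atoms. In particular, almost surely $D(P,\hat P_n)\ge cn^{-1/d}$ for all $n$.*

*Proof.* Take $s$ from Corollary 3.1. Apply Lemma 3.4 with $j=s$ and $H=\{0\}$, and let $V$ be a closed cube in the resulting open set.

Let $\mu\ne0$ be supported on at most $s$ points of $V$, and let $z$ be one of its atoms. The measure $b=\mu-\ell(\mu)e_z$ is balanced, so

$$\int ug\,d\mu\le W(b)+|\ell(\mu)|\le\Big(\frac{1+\Lambda}{\gamma_s}+1\Big)\|\mu\|=:\frac{\|\mu\|}{c_0}.$$

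For finite $Y\subset V$, the bound $\int ug\,d\mu\le1/c_0$ thus holds on $\operatorname{ext}K_Y$, and hence on $K_Y$. This proves the first claim for finitely supported measures. Weak continuity gives the general case.

For the second claim we use the distance-to-faces map from Besicovitch's classical inequality for cubes. Let $V_i^-,V_i^+$ be the pairs of opposite faces of $V$. Choose $\beta\in(0,1]$ with $\beta\le\sigma(V_i^-,V_i^+)$ for all $i$, and put

$$\Phi(x)=\big(\sigma(x,V_1^-),\dots,\sigma(x,V_d^-)\big).\tag{10}$$

Each coordinate of $\Phi$ is 1-Lipschitz. For $z\in[0,\beta]^d$, the function $\Phi_i-z_i$ is nonpositive on $V_i^-$ and nonnegative on $V_i^+$. By the Poincaré–Miranda theorem, $d$ continuous functions with these sign conditions have a common zero. So $\Phi(V)\supset[0,\beta]^d$.

Lifting discrete approximations and taking a weak limit, we obtain $P\in\mathcal P(V)$ whose image under $\Phi$ is uniform on $[0,\beta]^d$. Given $Q$ with at most $n$ atoms, let $g=\min(1,\sigma(\cdot,\operatorname{supp}Q))$ and $r=\frac\beta2(2n)^{-1/d}$. Then

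$$P(g<r)\le n(2r/\beta)^d=\tfrac12.$$

Since $g$ vanishes on $\operatorname{supp}Q$, the first claim gives $D(P,Q)\ge c_0(\min_Vu)\,r/2$. □

**Remark:** A large radius carries over to the robust objective. With $D\le1$ and $\epsilon\le1$, the ball $\mathcal B_\epsilon(\hat P_n)$ contains $(1-\epsilon)\hat P_n+\epsilon\delta_x$ for every $x$. So whenever a ball around $\hat P_n$ contains the distribution $P$ of the theorem, the worst-case expectation of every continuous loss $f$ exceeds its sample mean by at least $cn^{-1/d}(\max f-\int f\,d\hat P_n)$.

## 4 A concrete family of metrics

Fix $1\le k\le d+1$ and put $m=\lceil(d+1)/k\rceil$. We construct $k$ maps with $m$-dimensional covering bounds that jointly determine every measure. The metric will be the sum of the $k$ associated Kantorovich distances. Distances between vectors and sequences are taken in the supremum norm.

### 4.1 Constructing the maps

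**Lemma 4.1.** *For every $\eta>0$ there are Lipschitz maps $h_j:X\to X$ and $w_j:X\to[0,1]$, and finite unions $K_j\subset X$ of simplices of dimension at most $m-1$, for $j=1,\dots,k$, such that*

$$|h_j(x)-x|\le\eta,\qquad\sum_jw_j=1,\qquad h_j(x)\in K_j\ \text{ whenever }w_j(x)>0.$$

*Proof.* Take the barycentric subdivision of a triangulation of $X$ with mesh at most $\eta$. Colour each vertex by the dimension of the face whose barycentre it is. The vertices of any simplex then have distinct colours.

Divide the $d+1$ colours into $k$ nonempty groups of size at most $m$. Let $I_j$ be the set of vertices with colours in group $j$, and let $K_j$ be the union of the simplices with all vertices in $I_j$. With barycentric coordinates $\lambda_v$ and $t_j=\sum_{v\in I_j}\lambda_v$, put

$$h_j(x)=x+\frac{\sum_{v\in I_j}\lambda_v(x)(v-x)}{\max(t_j(x),\frac1{2k})},\qquad w_j=\frac{(t_j-\frac1{2k})_+}{\sum_i(t_i-\frac1{2k})_+}.$$

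The last denominator is at least $1/2$, so these maps are Lipschitz. The point $h_j(x)$ lies in a simplex containing $x$, and it lies in $K_j$ if $t_j(x)\ge1/(2k)$. □

**Lemma 4.2.** *There are continuous maps $\varphi_1,\dots,\varphi_k:X\to\ell^\infty$ such that:*

1. *each $\varphi_j(X)$ has diameter at most $1$ and, for $0<r\le1$, is covered by at most $2r^{-m}$ sets of diameter at most $r$;*
2. *the sums $\sum_jg_j\circ\varphi_j$ with continuous $g_j$ are dense in $C(X)$.*

*Proof.* We apply Lemma 4.1 successively with accuracies $\eta_1,\eta_2,\dots$. The choices below are made for all $j$ at once. We suppress $j$ and write $h_L,w_L,K_L$ for the objects of stage $L$.

Put $h_{l,L}=h_{l+1}\circ\dots\circ h_L$, with $h_{l,l}$ the identity. Choose $\eta_L$ so small that moving the argument by at most $\eta_L$ changes each of the maps

$$h_{l,L-1}\quad(0\le l<L),\qquad w_l\circ h_{l,L-1}\quad(1\le l<L)$$

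by at most $2^{-L}$. Then $h_{l,L}$ converges uniformly to a map $H_l$ as $L\to\infty$, and

$$H_l=h_{l,L}\circ H_L,\qquad|H_l(x)-x|\le2^{-l},\qquad|w_l(H_l(x))-w_l(x)|\le2^{-l}.\tag{11}$$

Let $\theta_l(y)=w_l(y)\,(1,h_l(y))\in[0,1]^{d+1}$. For weights $1=\alpha_0>\alpha_1>\dots$ tending to zero, which are chosen below, define

$$\varphi(x)=\big(\alpha_l\theta_l(H_l(x))\big)_{l\ge1},\qquad\psi_L(y)=\big(\alpha_l\theta_l(h_{l,L}(y))\big)_{1\le l\le L}.$$

The first $L$ blocks of $\varphi(x)$ equal $\psi_L(H_L(x))$. Moreover, $\psi_L(y)=(\psi_{L-1}(h_L(y)),\alpha_L\theta_L(y))$. Distinguishing $w_L(y)=0$ from $w_L(y)>0$, we obtain

$$\psi_L(X)\subset\big(\psi_{L-1}(X)\times\{0\}\big)\cup C_L,$$

where $\psi_0(X)$ is a point and $C_L$ is the image of $K_L\times[0,\alpha_L]$ under $(z,t)\mapsto(\psi_{L-1}(z),t,tz)$.

This last map is Lipschitz on $K_L\times[0,1]$ and does not depend on $\alpha_L$. Since $K_L$ has dimension at most $m-1$, there is a constant $M_L$, independent of $\alpha_L$, such that $C_L$ is covered by at most $M_L\alpha_Lr^{-m}$ sets of diameter at most $r$ whenever $r\le\alpha_L$. We choose $\alpha_L=\min(\alpha_{L-1}/2,\ 2^{-L}/M_L)$.

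Given $r\le1$, let $L$ be the last index with $\alpha_L\ge r$. Then $\psi_L(X)$ is covered by at most $1+\sum_{l=1}^L2^{-l}r^{-m}\le2r^{-m}$ sets of diameter at most $r$. All later coordinates of $\varphi$ lie in $[0,r]$. This proves the first claim.

For $f\in C(X)$, the function $w_l(H_l(x))f(H_{l-1}(x))$ depends continuously on the $l$-th block of $\varphi(x)$. By (11), the sum of these functions over $j$ converges uniformly to $f$ as $l\to\infty$. □

### 4.2 Counting atoms and estimating the radius

Put $\rho_j(x,y)=\|\varphi_j(x)-\varphi_j(y)\|_\infty$ and $D_k=\sum_{j=1}^kW_{\rho_j}$.

**Theorem 4.1.** *The metric $D_k$ is admissible, and $N_{D_k}(n)\le k(n-1)+2$. With an absolute constant $C$, every $P\in\mathcal P(X)$ satisfies*

$$\mathbb E\,D_k(P,\hat P_n)\le Ck\cdot\begin{cases}n^{-1/2},&m=1,\\ n^{-1/2}\log(n+1),&m=2,\\ n^{-1/m},&m\ge3.\end{cases}$$

*Proof.* The distance $D_k$ has the form (2), where $\mathcal F$ consists of the sums $\sum f_j$ with $f_j$ 1-Lipschitz for $\rho_j$. This class is equicontinuous, so $D_k$ is weakly continuous. If $D_k(P,Q)=0$, then $P$ and $Q$ have the same image under every $\varphi_j$, and Lemma 4.2 gives $P=Q$. Since $\mathcal P(X)$ is compact, $D_k$ metrizes weak convergence.

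The atoms are counted by the usual moment argument [14, 17, 18]. Let $P=\sum_{i=1}^np_i\delta_{x_i}$ and $Q\in\mathcal B_\epsilon(P)$. An optimal coupling for $\rho_j$ is described by Borel functions $r_{j,i}\ge0$ with $\sum_ir_{j,i}=1$ and $\int r_{j,i}\,dQ=p_i$. The total cost is $\int v\,dQ\le\epsilon$, where $v(y)=\sum_{j,i}r_{j,i}(y)\rho_j(x_i,y)$.

Consider the $k(n-1)+2$ functions $1$, $v$ and $r_{j,i}$ with $i<n$. If $|Q|$ exceeds this number, some step function $g$ with $|g|\le1$ is nonzero in $L^2(Q)$ and orthogonal to all of them. The same functions $r_{j,i}$ couple the probability measures $(1\pm g)Q$ with $P$ at unchanged total cost. Hence $Q$ is not extreme.

The rate follows by chaining, as in [2]. Fix $j$. Lemma 4.2 gives Borel maps $\pi_i:X\to X$ with at most $2\cdot2^{im}$ values and $\rho_j(x,\pi_i(x))\le2^{-i}$, where $\pi_0$ is constant. Let $J=\lfloor(\log_2n)/m\rfloor$ and $\Pi_i=\pi_i\circ\dots\circ\pi_J$. For $f$ that is 1-Lipschitz for $\rho_j$, write

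$$f=f\circ\Pi_0+\sum_{i=1}^J(f\circ\Pi_i-f\circ\Pi_{i-1})+(f-f\circ\Pi_J).$$

The $i$-th summand is a function of $\Pi_i$ bounded by $2^{1-i}$, and the last term is bounded by $2^{-J}$. Empirical frequencies on $T$ values have expected $\ell^1$ error at most $\sqrt{T/n}$. Therefore

$$\mathbb E\,W_{\rho_j}(P,\hat P_n)\le2^{1-J}+\sum_{i=1}^J2^{1-i}\sqrt{2^{im+1}/n}.$$

Summing over $i$ and $j$ gives the three bounds. □

**Corollary 4.1.** *For $d\ge3$ there is an admissible metric with $N_D(n)\le2n$ for all $n$ and $\sup_P\mathbb E\,D(P,\hat P_n)=o(n^{-1/d})$. Hence the strict inequalities assumed in Theorems 3.1 and 3.2 cannot be relaxed.*

*Proof.* Take $k=2$, so that $2\le m<d$. This metric violates the conclusion of Theorem 3.2. It is not a Kantorovich metric either, because the moment argument above gives $N_D(n)\le n+1$ for those, and Theorem 3.2 would apply. □

**Remark:** Among admissible sums of $k$ distances $W_{\rho_j}$, the exponent cannot exceed $k/d$. Apply (10) to $X$ with the metric $\max_j\rho_j$, and put $r=\frac\beta3(2n)^{-k/d}$. Preimages of a grid give $(2n)^k$ points at mutual distance at least $3r$. Some $\rho_j$ then admits $2n$ points at mutual distance at least $r$, since otherwise fewer than $(2n)^k$ sets of diameter at most $2r$ would cover $X$. The uniform distribution on these $2n$ points satisfies $D(P,\hat P_n)\ge r/2$.

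## 5 Conclusion

The small number of atoms in [17] forces the slow rate of its confidence balls. Within the admissible metrics on the cube, every reduction that holds for all radii and centres and uses asymptotically fewer than two atoms per observation entails a rate no better than $n^{-1/d}$ for some distribution. For $d\ge3$ this ceases to hold at exactly two atoms per observation, and $d+1$ atoms per observation permit the rate $n^{-1/2}$.

The metrics of Section 4 serve to establish sharpness and are not proposed for computation. Their fast rate applies to sums of Lipschitz functions of the maps $\varphi_j$. These form a dense class of losses, which need not contain the loss of a given application.

Above the threshold, we have a lower bound only for sums of Kantorovich distances. It remains open whether every admissible metric with rate $n^{-1/2}$ needs on the order of $dn$ atoms.

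## References

[1] G. Chen, S. Fattahi and S. Shafiee. Oracle-based distributionally robust optimization under optimal transport ambiguity sets. arXiv:2608.03075, 2026.

[2] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 40:40–50, 1969.

[3] R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: breaking the curse of dimensionality. *Oper. Res.*, 71(6), 2023.

[4] R. Gao and A. J. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.*, 48(2), 2023.

[5] J. Han, R. Hu and J. Long. A class of dimension-free metrics for the convergence of empirical measures. arXiv:2104.12036, 2021.

[6] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 114:953–956, 1957.

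[7] D. Kuhn, P. Mohajerin Esfahani, V. A. Nguyen and S. Shafieezadeh-Abadeh. Wasserstein distributionally robust optimization: theory and applications in machine learning. arXiv:1908.08729, 2019.

[8] J. Melleray, F. V. Petrov and A. M. Vershik. Linearly rigid metric spaces and the embedding problem. arXiv:math/0611049, 2006.

[9] A. Müller. Integral probability metrics and their generating classes of functions. *Adv. Appl. Probab.*, 29:429–443, 1997.

[10] K. Nadjahi, A. Durmus, L. Chizat, S. Kolouri, S. Shahrampour and U. Şimşekli. Statistical and topological properties of sliced probability divergences. arXiv:2003.05783, 2020.

[11] P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.*, 71:619–622, 1965.

[12] H. Owhadi and C. Scovel. Extreme points of a ball about a measure with finite support. *Commun. Math. Sci.*, 15(1):77–96, 2017.

[13] G. Ch. Pflug and D. Wozabal. Ambiguity in portfolio selection. *Quantitative Finance*, 7(4):435–442, 2007.

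[14] W. W. Rogosinski. Moments of non-negative mass. *Proc. Roy. Soc. London Ser. A*, 245:1–27, 1958.

[15] Y. Sternfeld. Linear superpositions with mappings which lower dimension. *Trans. Amer. Math. Soc.*, 277:529–543, 1983.

[16] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

[17] D. Wozabal. A framework for optimization under ambiguity. *Ann. Oper. Res.*, 193(1):21–47, 2012.

[18] M.-C. Yue, D. Kuhn and W. Wiesemann. On linear optimization over Wasserstein balls. arXiv:2004.07162, 2020.
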